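# Efficient Inference on State Heterogeneous Volatility from Any Number of Days of High-Frequency Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state heterogeneous GARCH-Itô (SG-Itô) model of Chun and Kim (2021) lets volatility dynamics switch with an observed daily state. Given $N$ days with about $M$ noisy prices each, their estimator has error $O_p(N^{-1/2}+M^{-1/4})$. It is asymptotically normal when $N^2/M\to0$ and the process is stationary and ergodic. We construct an estimator with error $O_p(N^{-1/2}M^{-1/4})$. After studentization it is asymptotically normal as $M\to\infty$, whether $N$ stays fixed or grows at any speed. The states may follow any rule based on past daily prices and external variables, and the observation times may be irregular. A local minimax bound shows that, under Gaussian noise, neither the rate nor the variance can be improved. The resulting Wald test detects state heterogeneity at the optimal rate. We also give conditions for stationarity and ergodicity, a question that Chun and Kim left open.

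## 1 Introduction

The way volatility responds to past returns depends on market conditions. Regime-switching and threshold versions of the GARCH model describe this dependence at the daily frequency (Glosten et al., 1993; Hamilton and Susmel, 1994). Each regime has its own coefficients, so precise estimation from daily returns needs a long sample.

GARCH-Itô models bring intraday prices into this problem by embedding a GARCH recursion in a continuous-time process (Kim and Wang, 2016; Song et al., 2021). Chun and Kim (2021) added an observed state and fitted their SG-Itô model to daily realized volatilities by quasi-maximum likelihood. With $N$ days and about $M$ prices a day, their Theorem 3 gives the rate $N^{-1/2}+M^{-1/4}$. Their Theorems 4 and 5 give a root-$N$ normal limit and a Wald test, assuming $N^2/M\to0$, stationarity and ergodicity. More recently, Song (2026) obtained a root-$N$ limit for a network model under the weaker restriction $N=o(M)$. These procedures reduce the intraday data to daily realized measures.

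Parametric inference for noisy diffusions uses the intraday path more fully. On a fixed time interval, block quasi-likelihoods attain the rate $M^{-1/4}$ (Gloter and Jacod, 2001b; Ogihara, 2018). Gloter and Jacod (2001a) and Ogihara (2018) proved matching bounds for nonrandom volatility. Locally optimal block weights also underlie the estimators of Reiß (2011) and Bibinger et al. (2014). Over a long span, however, the biases of local approximations accumulate. For example, the limit theorem of Nakakita and Uchida (2018) for ergodic diffusions restricts the span relative to the sampling frequency.

In this paper, we show that in the SG-Itô model the sum $N^{-1/2}+M^{-1/4}$ can be replaced by the product $N^{-1/2}M^{-1/4}$. No relation between $N$ and $M$ is needed, ergodicity is not needed, and the variance we attain is optimal under Gaussian noise.

The proofs rest on two observations. First, the block quasi-score can be centered exactly, although the price is latent and the noise law is unknown. Hence no bias accumulates across days. Second, the latent prices at the block endpoints determine the information matrix, yet they carry a negligible share of the information. Conditioning on them gives both the normal limit and the lower bound, even when the information matrix has no limit.

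Section 2 recalls the model and establishes stationarity. Section 3 constructs the estimator and states its properties. Section 4 treats testing, and Section 5 concludes. All proofs are in the Appendix.

## 2 The SG-Itô model

### 2.1 Definition

Let $B$ be a standard Brownian motion. Let $\Xi$ be a random element, independent of $B$, that collects all external variables. Put $\mathcal F_t=\sigma(\Xi,B_r:r\le t)$. The state $s_n\in\{1,2\}$ of day $n$ is $\mathcal F_{n-1}$-measurable. For $u\in[0,1]$ write
$$Z_n(u)=X_{n-1+u}-X_{n-1},\qquad Z_n=Z_n(1),\qquad v_n=\sigma_n^2 .$$
As in the estimation theory of Chun and Kim (2021), the drift is zero.

**Definition 1** (Chun and Kim, 2021). The log price follows the SG-Itô model if $dX_t=\sigma_t\,dB_t$ and
$$\sigma^2_{n-1+u}=(1-u)v_{n-1}+u(\omega_{s_n}+\gamma_{s_n}v_{n-1})+\beta_{s_n}Z_n(u)^2 .\tag{2.1}$$
Here $X_0$ is a constant, and $v_0$ and the coordinates of $\theta=(\omega_1,\gamma_1,\beta_1,\omega_2,\gamma_2,\beta_2)^\top$ are positive constants.

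At our precision the initial variance matters, so we estimate $\vartheta=(\theta^\top,v_0)^\top\in\mathbb R^7$. Given the daily returns and states, define
$$\begin{aligned}
v_n(\vartheta)&=\omega_{s_n}+\gamma_{s_n}v_{n-1}(\vartheta)+\beta_{s_n}Z_n^2,\qquad v_0(\vartheta)=v_0,\\
\psi_n(\vartheta)&=\big(v_{n-1}(\vartheta),\ \omega_{s_n}+\gamma_{s_n}v_{n-1}(\vartheta),\ \beta_{s_n}\big)^\top,\qquad x(u,z)=(1-u,\,u,\,z^2)^\top,\\
c_n(u,z;\vartheta)&=\psi_n(\vartheta)^\top x(u,z),\qquad d_n(u,z;\vartheta)=\partial_\vartheta c_n(u,z;\vartheta).
\end{aligned}$$
At the true parameter, $c_n(u,Z_n(u);\vartheta)=\sigma^2_{n-1+u}$. The function $a_n(u;\vartheta)=c_n(u,0;\vartheta)$ is affine in $u$, and we denote its slope by $a_n'(\vartheta)$.

### 2.2 Conditional moments and stationarity

Put
$$\phi_1(\beta,\Delta)=\frac{e^{\beta\Delta}-1}{\beta},\qquad \phi_2(\beta,\Delta)=\frac{e^{\beta\Delta}-1-\beta\Delta}{\beta^2}.$$
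By Itô's isometry, $m(r)=E[\sigma^2_{n-1+t+r}\mid\mathcal F_{n-1+t}]$ solves $m'=a_n'+\beta_{s_n}m$. Therefore, for $t+\Delta\le1$,
$$E\big[\{Z_n(t+\Delta)-Z_n(t)\}^2\mid\mathcal F_{n-1+t}\big]=\phi_1(\beta_{s_n},\Delta)\{a_n(t)+\beta_{s_n}Z_n(t)^2\}+\phi_2(\beta_{s_n},\Delta)\,a_n' .\tag{2.2}$$
This is an intraday version of Theorem 1(a) of Chun and Kim (2021). The same equation gives
$$E[v_n\mid\mathcal F_{n-1}]=\rho_{s_n}v_{n-1}+\omega_{s_n}\phi_1(\beta_{s_n},1),\qquad \rho_i=e^{\beta_i}-(1-\gamma_i)\phi_1(\beta_i,1).\tag{2.3}$$
In their notation $\rho_i=\gamma^h_{ii}+\beta^h_{ii}$, and their parameter space requires $\rho:=\max_i\rho_i<1$.

**Theorem 1.** Let $\rho<1$. Let $(s_n)_{n\in\mathbb Z}$ be stationary, ergodic and independent of a two-sided Brownian motion $B$. Then (2.1) has a nonanticipative solution with $Ev_n<\infty$ for which
$$\big(s_n,\ v_{n-1},\ B_{n-1+\cdot}-B_{n-1},\ Z_n(\cdot)\big)_{n\in\mathbb Z}$$
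is stationary and ergodic. Any solution $(v',Z')$ started at time $0$ from a constant, with the same states and Brownian motion, satisfies
$$E\big(\sqrt{v_n}-\sqrt{v_n'}\big)^2+E\sup_u|Z_n(u)-Z_n'(u)|^2\le C\rho^n .$$

For exogenous ergodic states, the stationary solution thus satisfies Assumption 1(d) of Chun and Kim (2021). This answers the question in their Remark 1. We use Theorem 1 only for Proposition 1 below.

## 3 Estimation procedure

### 3.1 Model setup

We use the observation scheme of Chun and Kim (2021). The states $s_1,\dots,s_N$ and the daily prices $X_0,\dots,X_N$ are observed exactly. Day $n$ has deterministic times $0=u_{n,0}<\dots<u_{n,M_n}=1$, and we observe $X_{n-1+u_{n,m}}+\epsilon_{n,m}$ for $0<m<M_n$.

Limits are taken as $M\to\infty$, and $N=N_M\ge4$ is an **arbitrary** sequence. To cover local alternatives, the true value $\vartheta_*$ may depend on $M$, with $\vartheta_*\to\vartheta_0$. The letter $C$ denotes positive constants that do not depend on $n$, $N$ or $M$.

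**Assumption 1.**

(a) The coordinates of $\vartheta_0$ are positive. At $\vartheta_0$ we have $\rho<1$ and $\max_i\gamma_i<\bar\gamma$, where $\bar\gamma<1$ is known.

(b) Each $s_n$ is a measurable function of $(\Xi,X_0,\dots,X_{n-1})$. These functions and the law of $\Xi$ may change with $M$, but they do not depend on $\vartheta$.

(c) For some $p_0>0$, the event
$$\Omega=\{\text{each state occurs on at least }\max(2,p_0N)\text{ days}\}$$
has probability at least $p_0$, for all large $M$ and all parameter values near $\vartheta_0$.

**Remark 1.** The parameter space of Chun and Kim (2021) implies the restrictions on $\theta_0$ in (a). Part (b) covers every exogenous state process, calendar effects, a break at a known date, and any threshold rule in past daily returns. Part (c) ensures that both regimes appear in the sample, and the estimator does not use $p_0$. Our limit theorems hold conditionally on $\Omega$, and hence unconditionally if $P(\Omega)\to1$.

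**Assumption 2.**

(a) $M_n\le CM$ and $u_{n,m}-u_{n,m-1}\le C/M$ for all $n$ and $m$.

(b) The noise variables are i.i.d. and independent of $(B,\Xi)$. Their law is fixed and unknown, with mean zero, variance $\eta^2>0$ and a finite fourth moment.

### 3.2 An exactly centered estimating equation

Let $L=\log M$ and $K=\lceil L\sqrt M\rceil$. Cut each day at observation times into blocks made of between $K$ and $2K$ consecutive gaps. We write $b\in n$ if block $b$ belongs to day $n$. The block index is dropped when it is clear.

Consider a block $[\tau,\tau']\subset[0,1]$ of length $h$, with interior observation times $t_1<\dots<t_k$. Let $Y_j=Z_n(t_j)+\epsilon_j$ be the observed price minus $X_{n-1}$. Let $\nabla$ be the $(k-1)\times k$ first-difference matrix, and put
$$y=\nabla Y,\qquad \Delta_j=t_{j+1}-t_j,\qquad D=\operatorname{diag}(\Delta_j),\qquad T=\nabla\nabla^\top .$$
With $\Sigma=cD+\eta^2T$, define
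$$A_b(c,\eta)=\Sigma^{-1}D\Sigma^{-1},\qquad \bar A_b=A_b-\frac{\operatorname{tr}(A_bT)}{\operatorname{tr}T}\,I,\qquad \iota_b(c,\eta)=\tfrac12\operatorname{tr}(A_bD).$$
Then $\operatorname{tr}(\bar A_bT)=0$, and $\iota_b$ is the Fisher information for $c$ in the model $y\sim N(0,\Sigma)$.

We estimate $z_b=Z_n(\tau)$ by $\hat z_b$, the average of the $Y_j$ in the preceding block. For the first block of a day we set $\hat z_b=0$.

**Step 1: a pilot estimator.** Put $\hat x_b=x(\tau,\hat z_b)$ and $A_b^1=\bar A_b(1,1)$. For each day compute
$$\hat\psi_n=\Big\{\sum_{b\in n}\operatorname{tr}(A_b^1D)\,\hat x_b\hat x_b^\top\Big\}^{-1}\sum_{b\in n}\hat x_b\,y^\top A_b^1y .\tag{3.1}$$
For each pair of distinct days $n,n'$ in state $i$, draw the line through $(\hat\psi_{n,1},\hat\psi_{n,2})$ and $(\hat\psi_{n',1},\hat\psi_{n',2})$. In the manner of the Theil–Sen estimator (Sen, 1968), let $\tilde\omega_i$ and $\tilde\gamma_i$ be the median intercept and the median slope. Let $\tilde\beta_i$ be the median of $\hat\psi_{n,3}$ over the days in state $i$, and let $\tilde v_0=\hat\psi_{1,1}$. Let $\tilde\eta^2$ be half the mean squared difference of consecutive noisy prices on day 1.

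Finally, round each coordinate of $(\tilde\vartheta,\tilde\eta)$ to the nearest multiple of $M^{-1/8}$. This is Le Cam's discretization device (van der Vaart, 1998, Section 5.7).

**Step 2: the estimating equation.** Put $e_0=1$ and $e_n=1+\bar\gamma e_{n-1}+Z_n^2$. Define the cut-off
$$\chi_n(z)=1\{e_{n-1}\le L\}\min\{1,(L+1-|z|)_+\}.$$
For $b\in n$ set
$$\tilde\chi_b=\chi_n(\hat z_b),\quad \tilde c_b=c_n(\tau,\hat z_b;\tilde\vartheta),\quad \tilde d_b=d_n(\tau,\hat z_b;\tilde\vartheta),\quad \tilde A_b=\bar A_b(\tilde c_b,\tilde\eta).$$
The block residual is
$$r_b(\vartheta)=\tfrac12\Big\{y^\top\tilde A_by-\sum_{j<k}(\tilde A_b)_{jj}\,g_j(\vartheta)\Big\},\tag{3.2}$$
where
$$g_j(\vartheta)=\phi_1(\beta_{s_n},\Delta_j)\{a_n(t_j;\vartheta)+\beta_{s_n}Y_jY_{j+1}\}+\phi_2(\beta_{s_n},\Delta_j)\,a_n'(\vartheta).$$
Summing over all blocks of all days, put
$$G(\vartheta)=\sum_b\tilde\chi_b\tilde d_b\,r_b(\vartheta),\qquad \hat{\mathcal I}=\sum_b\tilde\chi_b\,\iota_b(\tilde c_b,\tilde\eta)\,\tilde d_b\tilde d_b^\top .$$
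The estimator $\hat\vartheta=(\hat\theta^\top,\hat v_0)^\top$ is the limit of the iteration
$$\vartheta\mapsto\vartheta+\hat{\mathcal I}^{-1}G(\vartheta)\tag{3.3}$$
started at $\tilde\vartheta$. Let $\hat V$ be the upper left $6\times6$ block of $\hat{\mathcal I}^{-1}$. If a step is undefined or the iteration fails to converge, set $\hat\vartheta=0$ and $\hat V=I_6$.

**Remark 2.** For nonrandom pilot values, $G(\vartheta_*)$ is an exact martingale. The identity $\operatorname{tr}(\tilde A_bT)=0$ removes the noise variance. Equation (2.2) removes the discretization error. The product $Y_jY_{j+1}$ is an unbiased substitute for the latent $Z_n(t_j)^2$. For martingale estimating functions without noise, see Bibby and Sørensen (1995) and Forman and Sørensen (2008).

### 3.3 Asymptotic properties

Theorems 2 and 3 give the convergence rate and the limit distribution.

**Theorem 2.** Under Assumptions 1 and 2, conditionally on $\Omega$,
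$$|\hat\theta-\theta_*|=O_p\big(N^{-1/2}M^{-1/4}\big).$$

**Theorem 3.** Under Assumptions 1 and 2, conditionally on $\Omega$, the matrix $N\sqrt M\,\hat V$ and its inverse are $O_p(1)$, and
$$\hat V^{-1/2}(\hat\theta-\theta_*)\xrightarrow{d}N(0,I_6).$$

**Remark 3.** The rate is smaller than $N^{-1/2}+M^{-1/4}$ by the factor $N^{1/2}+M^{1/4}$. The theorems apply with only two days in each state. They also apply when $N$ grows faster than every power of $M$.

In the ergodic equidistant case the variance has a closed form.

**Proposition 1.** Suppose in addition that $N\to\infty$, $\vartheta_*=\vartheta_0$ and $u_{n,m}=m/M$. Let the states be as in Theorem 1, each having positive probability. Then
$$N^{1/2}M^{1/4}(\hat\theta-\theta_0)\xrightarrow{d}N(0,\mathcal J^{-1}),\qquad \mathcal J=\frac1{8\eta}\,E\int_0^1\frac{(\partial_\theta\sigma_u^2)(\partial_\theta\sigma_u^2)^\top}{\sigma_u^3}\,du .$$
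The expectation refers to the stationary solution, and the derivative holds the prices and states fixed.

To state optimality, define the random matrix
$$\mathcal I(\vartheta)=\sum_b\iota_b\big(c_n(\tau,z_b;\vartheta),\eta\big)\,d_n(\tau,z_b;\vartheta)\,d_n(\tau,z_b;\vartheta)^\top$$
and the scaling matrix
$$\Gamma=M^{1/4}\operatorname{diag}(\sqrt N,\dots,\sqrt N,1).$$
Let $V_0$ be the upper left $6\times6$ block of $\mathcal I(\vartheta_0)^{-1}$. Let $\mathcal N_\ell=\{\vartheta_0+\Gamma^{-1}t:t\in[-\ell,\ell]^7\}$.

**Theorem 4.** Suppose that Assumptions 1 and 2 hold and that the noise is Gaussian. For every nonzero $w\in\mathbb R^6$ and every sequence of estimators $\check\theta$, even one that uses $\eta$ and $\Xi$,
$$\liminf_{\ell\to\infty}\ \liminf_{M\to\infty}\ \sup_{\vartheta\in\mathcal N_\ell}E_\vartheta\Big[\min\Big\{\frac{\{w^\top(\check\theta-\theta)\}^2}{w^\top V_0w},\ \ell^3\Big\}\ \Big|\ \Omega\Big]\ \ge\ 1 .$$
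The ratio is read as zero if $\mathcal I(\vartheta_0)$ is singular. For $\check\theta=\hat\theta$, the supremum converges to $E\min\{\chi^2(1),\ell^3\}$, so the bound is attained.

**Remark 4.** The asymptotic variance of $\hat\theta$ depends on the noise law only through $\eta$. Thus $\hat\theta$ has the Gaussian-optimal variance under every law allowed by Assumption 2. We do not claim that this variance is optimal for a particular non-Gaussian law.

## 4 Testing state heterogeneity

The two regimes coincide when $H_0:R\theta_*=0$ holds, where $R=(I_3,-I_3)$. We use the statistic
$$\mathcal W=(R\hat\theta)^\top(R\hat VR^\top)^{-1}R\hat\theta .$$

**Theorem 5.** Suppose that Assumptions 1 and 2 hold.

(a) Under $H_0$, conditionally on $\Omega$, $\mathcal W\xrightarrow{d}\chi^2(3)$.

(b) If $N^{1/2}M^{1/4}|R\theta_*|\to\infty$, then $\mathcal W\to\infty$ in probability, conditionally on $\Omega$.

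(c) Let the noise be Gaussian. If $\vartheta_*$ and $\vartheta_0$ have the same $v_0$ and $|\theta_*-\theta_0|=o(N^{-1/2}M^{-1/4})$, then the total variation distance between the two laws of the data tends to zero.

By (c), no test can detect differences between the regimes of smaller order than $N^{-1/2}M^{-1/4}$. The test of Chun and Kim (2021) works at the scale $N^{-1/2}$.

## 5 Conclusions

The optimal rate for the SG-Itô coefficients is $N^{-1/2}M^{-1/4}$. One estimator attains this rate and the Gaussian efficiency bound for every number of days, and it supports Wald inference without ergodicity.

The gain comes from using the intraday equation (2.1). The estimator of Chun and Kim (2021) uses only its daily implications, so it is less exposed to intraday misspecification. Our results are asymptotic, and we have not studied finite-sample tuning. Extensions to unknown drift, jumps and intraday seasonality remain to be worked out.

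## A Appendix

Let $\Theta$ be a small closed ball around $\vartheta_0$ on which Assumptions 1(a) and 1(c) hold. Bounds are uniform in $n$, $b$, $N$ and $\vartheta_*\in\Theta$, for large $M$. The symbol $\Lambda$ denotes a quantity $CL^C$ that may change from line to line. We write $\|\cdot\|_q$ for the $L_q$ norm and $\|\cdot\|$ for the operator norm. A term with $L_q$ norm at most $Cr$ is written $O_q(r)$.

Assumption 2(a) gives
$$\sqrt M\le k\le CL\sqrt M,\qquad h\le CL/\sqrt M,\qquad \#\{b\in n\}\le C\sqrt M/L .\tag{A.1}$$
Write $x_b=x(\tau,z_b)$. Let $c_b$, $d_b$, $\iota_b$ and $\mathcal I$ denote the values at $(\tau,z_b,\vartheta_*,\eta)$, and put $\chi_b=\chi_n(z_b)$ and $J=\Gamma^{-1}\mathcal I\Gamma^{-1}$. Let $\mathcal G_b$ be generated by $\mathcal F_{n-1+\tau}$ and the noise up to that time.

The coordinate $v_0$ has its own scale. To handle it, put
$$\Pi_n=\operatorname{diag}(1,\dots,1,\bar\gamma^n),\qquad \varpi_n=N^{-1}+\bar\gamma^n,\qquad \|H\|_\Gamma=\max\{\|\Gamma^{-1}H\Gamma^{-1}\|,\ \|\Gamma^{-2}H\|\},$$
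and write $\bar d_n=\Pi_n^{-1}d_n$ and $\bar d_b=\Pi_n^{-1}d_b$. Then
$$\|\Gamma^{-1}\Pi_n\|^2\le\frac{\varpi_n}{\sqrt M},\qquad \Big\|\sum_b\Pi_nH_b\Pi_n\Big\|_\Gamma\le\sum_b\frac{\varpi_n}{\sqrt M}\|H_b\|,\qquad \sum_b\frac{\varpi_n}{\sqrt M}\le\frac CL .\tag{A.2}$$

### A.1 Instantaneous volatility

Fix a day and write $v=v_{n-1}$, $a=a_n$ and $\beta=\beta_{s_n}$. Since $v\ge1/C$, we have $1/C\le a(u)/v\le C$ and $|a'|\le Cv$. The Lamperti transform and its inverse are
$$F(u,z)=\beta^{-1/2}\operatorname{arsinh}\big(z\sqrt{\beta/a(u)}\big),\qquad \Phi(u,w)=\sqrt{a(u)/\beta}\,\sinh(\sqrt\beta\,w).$$
By Itô's formula, $U_u=F(u,Z_n(u))$ satisfies
$$dU_u=\mu(u,U_u)\,du+dB_{n-1+u},\qquad \mu(u,w)=-\frac{\beta+a'/a(u)}{2\sqrt\beta}\tanh(\sqrt\beta\,w),\qquad |\mu|\le C .\tag{A.3}$$
Put $\Psi(u,w)=\int_0^w\mu(u,r)\,dr$. By Girsanov's theorem, the law of $U$ on $[\tau,\tau']$ has density $e^{\mathcal E}$ relative to Brownian motion started at $U_\tau$, where
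$$\mathcal E=\Psi(\tau',U_{\tau'})-\Psi(\tau,U_\tau)-\int_\tau^{\tau'}\big(\partial_u\Psi+\tfrac12\partial_w\mu+\tfrac12\mu^2\big)(u,U_u)\,du .\tag{A.4}$$

**Lemma 1.**

(a) Given $\mathcal F_{n-1}$, the $L_q$ norm of $\sup_u|Z_n(u)|$ is at most $C_q\sqrt v$. The $L_q$ norms of $Z_n(u)-Z_n(u')$ and $\sigma_{n-1+u}-\sigma_{n-1+u'}$ are at most $C_q\sqrt{v|u-u'|}$.

(b) For some $\nu\in(0,1)$, $E\{e_{n-1}+\sup_uZ_n(u)^2\}^{1+\nu}\le C$.

(c) At every $\vartheta\in\Theta$ we have $c_n\ge1/C$, $v_{n-1}\le Ce_{n-1}$, and
$$|\Pi_n^{-1}\partial_\vartheta v_{n-1}|^2\le Cv_{n-1}e_{n-1},\qquad |\bar d_n|^2\le Cc_n\,(e_{n-1}+z^2),\qquad \|\partial_\vartheta\bar d_n\|\le Ce_{n-1}.$$

(d) As $\delta\downarrow0$,
$$\sup_{n\ne n'}P(|v_n-v_{n'}|<\delta)\to0,\qquad \limsup_M\sup_nP\Big\{\lambda_{\min}\Big(\sum_{b\in n}h\,x_bx_b^\top\Big)<\delta\Big\}\to0 .$$

*Proof.* (a) Given $\mathcal F_{n-1}$, the process $\zeta=Z_n(\cdot)/\sqrt v$ solves
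$$d\zeta=(1-u+\alpha u+\beta\zeta^2)^{1/2}dB,\qquad \zeta(0)=0,\qquad \alpha=\gamma_{s_n}+\omega_{s_n}/v .$$
The pair $(\alpha,\beta)$ lies in a fixed compact subset of $(0,\infty)^2$. On this set the coefficient is uniformly Lipschitz in $(u,\zeta)$. The Burkholder–Davis–Gundy (BDG) and Gronwall inequalities give (a). They also show that $\zeta$ is continuous in $(\alpha,\beta)$, in probability and in the uniform norm.

(b) Given $\mathcal F_{n-1}$, the ratio $v_n/v$ has mean at most $\rho+C/v$ by (2.3). Its second moment is at most $C$ by (a). By Hölder's inequality, its moment of order $1+\nu$ is at most $(\rho+C/v)^{1-\nu}C^\nu$. For small $\nu$ it follows that
$$E[v_n^{1+\nu}\mid\mathcal F_{n-1}]\le\rho'v_{n-1}^{1+\nu}+C\qquad\text{with }\rho'<1 .$$
Hence $Ev_n^{1+\nu}\le C$. Now use (a) and Minkowski's inequality.

(c) Unrolling the recursion gives $v_n=\sum_{j=0}^nw_j$, where
$$w_j=\gamma_{s_n}\cdots\gamma_{s_{n-j+1}}\big(\omega_{s_{n-j}}+\beta_{s_{n-j}}Z_{n-j}^2\big)\quad(j<n),\qquad w_n=\gamma_{s_n}\cdots\gamma_{s_1}v_0 .$$
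Derivatives of $w_j$ of order $r\le2$ are bounded by $C(j+1)^rw_j$. Also $\sum_j(j+1)^2w_j\le Ce_n$, because $\max_i\gamma_i<\bar\gamma$ on $\Theta$. The Cauchy–Schwarz inequality gives $|\partial_\vartheta v_n|^2\le Cv_ne_n$. The derivative in $v_0$ is $\gamma_{s_n}\cdots\gamma_{s_1}$, and both it and its gradient are $O(\bar\gamma^n)$. The remaining claims follow from the formula for $c_n$ and from $c_n\ge(v_{n-1}+z^2)/C$.

(d) By (A.3) and Girsanov's theorem, $\zeta(1)^2$ has no atoms. The process $\zeta^2$ has positive quadratic variation, so $1-u$, $u$ and $\zeta(u)^2$ are almost surely linearly independent. Compactness, continuity in $(\alpha,\beta)$ and the portmanteau theorem make both facts uniform. That is, as $\delta\downarrow0$,
$$\sup_{\alpha,\beta,r}P(|\zeta(1)^2-r|\le\delta)\to0,\qquad \sup_{\alpha,\beta}P\Big\{\lambda_{\min}\Big(\int_0^1xx^\top(u,\zeta(u))\,du\Big)\le\delta\Big\}\to0 .$$
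For the first claim, take $n>n'$ and condition on $\mathcal F_{n-1}$ in $v_n=\omega_{s_n}+\gamma_{s_n}v+\beta v\zeta(1)^2$. For the second, note that $x(u,Z_n(u))=\operatorname{diag}(1,1,v)\,x(u,\zeta(u))$. By (a) and (b), the error of the Riemann sum tends to zero in probability, uniformly in $n$. ∎

### A.2 Proof of Theorem 1

We use backward iteration of a contracting random map, as in Diaconis and Freedman (1999). In state $i$, $\sigma_{n-1+u}$ is the Euclidean norm of
$$\Big(\sqrt{(1-u+\gamma_iu)v_{n-1}},\ \sqrt{\omega_iu},\ \sqrt{\beta_i}\,Z_n(u)\Big).$$
Take two solutions with the same states and Brownian motion. Put $m(u)=E[(\sigma_{n-1+u}-\sigma'_{n-1+u})^2\mid\mathcal F_{n-1}]$. The triangle inequality and Itô's isometry give
$$m(u)\le(1-u+\gamma_iu)\,m(0)+\beta_i\int_0^um(r)\,dr .$$
Comparison with the corresponding integral equation yields
$$m(u)\le\{e^{\beta_iu}-(1-\gamma_i)\phi_1(\beta_i,u)\}\,m(0).$$
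In particular $m(1)\le\rho\,m(0)$. By Doob's inequality, $E[\sup_u|Z_n-Z_n'|^2\mid\mathcal F_{n-1}]\le Cm(0)$.

Let $v^{(j)}$ be the solution started from $1$ at time $-j$. Its means are bounded by (2.3), so
$$E\Big(\sqrt{v_n^{(j)}}-\sqrt{v_n^{(j+1)}}\Big)^2\le C\rho^{n+j}.$$
Hence $\sqrt{v_n^{(j)}}$ converges almost surely and in $L_2$ as $j\to\infty$. By the contraction, the limit solves (2.1).

The limit is a fixed measurable function of the states and daily Brownian increments up to day $n$. This input sequence is ergodic, being the product of an ergodic sequence and an independent i.i.d. sequence. Stationarity and ergodicity follow. The contraction also gives the last assertion. ∎

### A.3 The information matrix

Let $|H|_{\max}$ be the largest absolute entry of $H$. For a symmetric matrix of order $k-1$, put
$$|H|_*=\max\{M^{-1/2}|H|_{\max},\ |H\nabla|_{\max},\ M^{1/2}|\nabla^\top H\nabla|_{\max}\}.$$
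By (A.1), $|\operatorname{tr}(HD)|\le\Lambda|H|_*$.

**Lemma 2.** Let $c,c'\ge1/C$, and let $\eta,\eta'$ range over a compact subset of $(0,\infty)$.

(a) We have $|A_b|_*+|\bar A_b|_*\le\Lambda$ and $0\le\operatorname{tr}(A_bT)/\operatorname{tr}T\le\Lambda M^{-1/2}$. Moreover,
$$|A_b(c,\eta)-A_b(c',\eta')|_*\le\Lambda\{|c-c'|+c\,|\eta-\eta'|\}.$$

(b) We have $(h\sqrt M-2)/(Cc^2)\le\iota_b(c,\eta)\le CLc^{-3/2}$.

*Proof.* (a) Put $\lambda=c/\eta^2$ and $\mathsf G=(T+\lambda D)^{-1}$, so that $A_b=\eta^{-4}\mathsf GD\mathsf G$. The matrix $T+\lambda D$ is positive definite with nonpositive off-diagonal entries, so $\mathsf G$ has nonnegative entries. Since $\lambda\mathsf GD\mathbf 1=\mathbf 1-\mathsf GT\mathbf 1\le\mathbf 1$, the absolute row sums of $I-\lambda\mathsf GD$ are at most $2$.

We have $\mathsf G=(I-\lambda\mathsf GD)T^{-1}$, with
$$(T^{-1})_{ij}=\min(i,j)-ij/k,\qquad (T^{-1}\nabla)_{ij}=i/k-1\{j\le i\}.$$
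Therefore $|\mathsf G|_{\max}\le k$ and $|\mathsf G\nabla|_{\max}\le2$. Apply the inequality $|H_1DH_2|_{\max}\le h|H_1|_{\max}|H_2|_{\max}$ to $\mathsf GD\mathsf G$ and to its $\lambda$-derivative $-2\mathsf GD\mathsf GD\mathsf G$. By (A.1), both have norm $|\cdot|_*$ at most $\Lambda$.

Finally, $\operatorname{tr}(A_bT)=\operatorname{tr}(\nabla^\top A_b\nabla)\le k\Lambda M^{-1/2}$ and $\operatorname{tr}T=2(k-1)$. This also gives the bound on $\bar A_b$.

(b) Let $\lambda_1\le\dots\le\lambda_{k-1}$ be the eigenvalues of $T$ relative to $D$. Then
$$\iota_b=\tfrac12\sum_j(c+\eta^2\lambda_j)^{-2}.\tag{A.5}$$
The eigenvalues of $T$ are $4\sin^2(j\pi/2k)\ge4j^2/k^2$, and $D\preceq(C/M)I$. Thus $\lambda_j\ge j^2/(CL^2)$. Comparison with an integral gives the upper bound.

For the lower bound, put $h'=t_k-t_1$ and $j_0=\lfloor h'\sqrt M\rfloor\ge h\sqrt M-2$. We may assume $j_0\ge1$. Let $f$ lie in the span of $\sin\{j\pi(t-t_1)/h'\}$, $j\le j_0$, and put $\mathsf f=(f(t_j))_{j<k}$. In $L_2[t_1,t_k]$ we have $\|f'\|\le\pi\sqrt M\|f\|$. Consequently,
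$$\mathsf f^\top T\mathsf f=\sum_{j<k}\{f(t_{j+1})-f(t_j)\}^2\le\frac CM\|f'\|^2\le C\|f\|^2,$$
$$(\mathsf f^\top D\mathsf f)^{1/2}\ge\|f\|-\frac CM\|f'\|\ge\tfrac12\|f\| .$$
The min-max principle gives $\lambda_{j_0}\le C$. The lower bound follows from (A.5). ∎

**Lemma 3.**

(a) We have $E\|\mathcal I\|_\Gamma\le C$, and
$$E\Big\|\sum_b(1-\chi_b^r)\,\iota_bd_bd_b^\top\Big\|_\Gamma\to0\quad(r=1,2),\qquad \sum_b\frac{\varpi_n}{\sqrt M}\,E\frac{|\bar d_b|^2}{c_b^2}\le\frac CL .$$

(b) $E\|\mathcal I-\mathcal I(\vartheta_0)\|_\Gamma\to0$, uniformly over $|\vartheta_*-\vartheta_0|\le M^{-1/8}$.

(c) $\lim_{\delta\downarrow0}\limsup_MP(\Omega\cap\{\lambda_{\min}(J)<\delta\})=0$.

*Proof.* (a) Lemmas 1(c) and 2(b) give
$$\iota_b|\bar d_b|^2\le CL(e_{n-1}+z_b^2),\qquad |\bar d_b|^2/c_b^2\le C(e_{n-1}+z_b^2).$$
The variables $e_{n-1}+z_b^2$ are uniformly integrable by Lemma 1(b), and they exceed $L$ when $\chi_b<1$. Now apply (A.2).

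(b) The same bounds hold for the summands of $\mathcal I(\vartheta_0)$, so blocks with $\chi_b<1$ are negligible in both matrices. On the other blocks, $\iota_b\bar d_b\bar d_b^\top$ is $\Lambda$-Lipschitz in $\vartheta$ by Lemmas 1(c) and 2(a).

(c) By Lemma 2(b) and the last bound in (a), it suffices to prove the claim with $\mathcal I$ replaced by
$$\mathcal I'=\sqrt M\sum_bh\,c_b^{-2}d_bd_b^\top .$$
Call day $n$ *good* if $\max_{b\in n}c_b\le1/\delta$ and $\sum_{b\in n}hx_bx_b^\top\succeq\delta I$. The first condition implies $v_{n-1}\le1/\delta$.

Let $t\in\mathbb R^7$, and let $\dot\psi_n$ be the derivative of $\psi_n$ in the direction $t$. Since $t^\top d_b=x_b^\top\dot\psi_n$, a good day contributes at least $\sqrt M\delta^3|\dot\psi_n|^2$ to $t^\top\mathcal I't$. In state $i$,
$$|\dot\psi_n|^2\ge\tfrac12(\dot\psi_{n,2}-\gamma_i\dot\psi_{n,1})^2+\dot\psi_{n,3}^2=\tfrac12(t_{\omega_i}+t_{\gamma_i}v_{n-1})^2+t_{\beta_i}^2 .$$
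Also $|\dot\psi_1|^2\ge t_7^2$.

Call a pair of distinct days *good* if both days are good and $|v_{n-1}-v_{n'-1}|\ge\delta$. The two days of a good pair in state $i$ together contribute at least $c_\delta\sqrt M(t_{\omega_i}^2+t_{\gamma_i}^2+t_{\beta_i}^2)$, for some $c_\delta>0$.

By Lemma 1 and Markov's inequality, the following event has probability close to one when $\delta$ is small: day 1 is good, and at most $p_0^2N^2/4$ ordered pairs fail to be good. On $\Omega$, each state has at least $p_0^2N^2/2$ ordered pairs. Each day belongs to at most $2N$ of them. Summing over good pairs, and using day 1 for $t_7$, gives $t^\top\mathcal I't\ge c'_\delta|\Gamma t|^2$ for all $t$, with $c_\delta'>0$. ∎

### A.4 Proof of Theorem 2

For calculations within a block we condition on $\mathcal F_{n-1}$ and work on $\{e_{n-1}\le L\}$. This event has probability at least $1-C/L$. Outside it, $\chi_b=\tilde\chi_b=0$.

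Let $\mathsf b_j=B_{n-1+t_{j+1}}-B_{n-1+t_j}$ and $y^\circ=\sqrt{c_b}\,\mathsf b+\nabla\epsilon$. With $A^\circ=A_b(c_b,\eta)$, define the ideal residual
$$r_b^\circ=\tfrac12\Big\{c_b\big(\mathsf b^\top A^\circ\mathsf b-\operatorname{tr}(A^\circ D)\big)+2\sqrt{c_b}\,\mathsf b^\top A^\circ\nabla\epsilon+\sum_{i\ne j}(\nabla^\top A^\circ\nabla)_{ij}\epsilon_i\epsilon_j\Big\}.$$

**Lemma 4.** Let $H$ be symmetric and $\mathcal G_b$-measurable, with $|H|_*\le1$. Then
$$\|y^\top Hy-y^{\circ\top}Hy^\circ\|_2+\Big\|\sum_jH_{jj}\Delta_j(Y_jY_{j+1}-z_b^2)\Big\|_2+\|\hat z_b-z_b\|_4\le\Lambda M^{-1/4},\tag{A.6}$$
$$E[(y^{\circ\top}Hy^\circ)^2\mid\mathcal G_b]\le\Lambda c_b^2 .\tag{A.7}$$
Moreover,
$$E[r_b^\circ\mid\mathcal G_b]=0,\qquad E[(r_b^\circ)^2\mid\mathcal G_b]=\iota_b+O(\Lambda M^{-1/2}),\qquad E[(r_b^\circ)^4\mid\mathcal G_b]\le\Lambda c_b^4 .\tag{A.8}$$

*Proof.* Let $\mathsf x_j$ and $\mathsf x_j'$ be integrals against $dB$ over $[t_j,t_{j+1}]$. Suppose that their adapted integrands have $L_8$ norms at most $r$ and $r'$. Apply Hölder's inequality and BDG to the diagonal terms of $\mathsf x^\top H\mathsf x'$, and apply BDG twice to the two triangular sums. This gives
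$$\|\mathsf x^\top H\mathsf x'\|_4\le C\sqrt M\,h\,rr'\le\Lambda rr' .$$
Burkholder's inequality in the noise, followed by BDG for each coordinate of $\mathsf x^\top H\nabla$, gives
$$\|\mathsf x^\top H\nabla\epsilon\|_4\le C\sqrt{kh}\,r\le\Lambda r .$$
Similarly, the off-diagonal part of $\epsilon^\top\nabla^\top H\nabla\epsilon$ is $O_4(kM^{-1/2})=O_4(\Lambda)$. Its centered diagonal part is $O_2(\sqrt{k/M})=O_2(\Lambda M^{-1/4})$, and its mean is $O(\Lambda)$. Applied conditionally on $\mathcal G_b$ with the integrand $\sqrt{c_b}$, these bounds give (A.7) and the fourth moment bound.

The vector $y-y^\circ$ has the integrand $\sigma_{n-1+u}-\sqrt{c_b}=O_8(\Lambda M^{-1/4})$. This gives the first bound in (A.6).

For the second bound, note that $|H_{jj}\Delta_j|\le CM^{-1/2}$, and expand
$$Y_jY_{j+1}=Z_n(t_j)Z_n(t_{j+1})+\epsilon_jZ_n(t_{j+1})+Z_n(t_j)\epsilon_{j+1}+\epsilon_j\epsilon_{j+1}.$$
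The first product is $z_b^2+O_2(\Lambda M^{-1/4})$. Each of the other three gives a sum of orthogonal terms, with norm at most $\Lambda\sqrt{k/M}$. The bound on $\hat z_b$ follows from Lemma 1(a) and (A.1).

Finally, a direct calculation shows that $r_b^\circ$ has conditional mean zero and conditional variance
$$\tfrac12\operatorname{tr}\{(A^\circ\Sigma)^2\}-\tfrac12\eta^4\sum_j(\nabla^\top A^\circ\nabla)_{jj}^2=\iota_b+O(\Lambda M^{-1/2}).\qquad ∎$$

**Lemma 5.** With conditional probability given $\Omega$ tending to one, every coordinate of the rounded pilot $(\tilde\vartheta,\tilde\eta)$ has error less than $M^{-1/8}$.

*Proof.* Since $\operatorname{tr}(A_b^1T)=0$, Lemma 4 gives
$$y^\top A_b^1y=\operatorname{tr}(A_b^1D)\,x_b^\top\psi_n+\varsigma_b+O_2(\Lambda M^{-1/4}).$$
Here the $\varsigma_b$ are martingale differences with conditional variance at most $\Lambda c_b^2$. Also $\hat x_b-x_b=O_2(\Lambda M^{-1/4})$. Hence
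$$\sum_{b\in n}\hat x_b\big\{y^\top A_b^1y-\operatorname{tr}(A_b^1D)\hat x_b^\top\psi_n\big\}=\sum_{b\in n}x_b\varsigma_b+O_1(\Lambda M^{1/4})=O_1(\Lambda M^{1/4}).$$
The matrix inverted in (3.1) equals $2\sum_{b\in n}\iota_b(1,1)x_bx_b^\top+O_1(\Lambda M^{1/4})$. We have $\sum_{b\in n}|x_b|^2=O_p(\sqrt M/L)$. By Lemmas 1(d) and 2(b), the inverse is therefore $O_p(M^{-1/2})$. Thus $\hat\psi_n-\psi_n=O_p(\Lambda M^{-1/4})$, with probability bounds uniform in $n$.

In state $i$ we have $\psi_{n,2}=\omega_i+\gamma_i\psi_{n,1}$. By Lemma 1(d), the probability that two given days share a state and yield a slope or intercept with error above $M^{-1/6}$ tends to zero uniformly. By Markov's inequality, there are $o_p(N^2)$ such pairs. On $\Omega$, the medians thus have error at most $M^{-1/6}$, outside an event of vanishing probability.

The same argument applies to $\tilde\beta_i$ and $\tilde v_0$. Before rounding, $\tilde\eta^2-\eta^2=O_p(M^{-1/2})$, because the noise differences are 1-dependent with finite fourth moments. Rounding adds at most $M^{-1/8}/2$. ∎

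*Proof of Theorem 2.* By Lemma 5, we may assume that the pilot takes one of at most $2^8$ nonrandom values. We prove an expansion whose leading term is the same for all of them. It therefore suffices to treat a nonrandom pilot with coordinate errors below $M^{-1/8}$. Let $\mathcal B$ be the closed ball of radius $3M^{-1/8}$ around $\vartheta_*$. It contains $\tilde\vartheta$.

*Step 1: exact centering.* The matrix $\tilde A_b$ is $\mathcal G_b$-measurable, and $\operatorname{tr}(\tilde A_bT)=0$. Orthogonality of martingale increments gives
$$E[y^\top\tilde A_by\mid\mathcal G_b]=\sum_j(\tilde A_b)_{jj}\,E[\{Z_n(t_{j+1})-Z_n(t_j)\}^2\mid\mathcal G_b].$$
Also $E[Y_jY_{j+1}\mid\mathcal G_b]=E[Z_n(t_j)^2\mid\mathcal G_b]$. By (2.2),
$$E[r_b(\vartheta_*)\mid\mathcal G_b]=0 .\tag{A.9}$$

*Step 2: the estimating function.* By Lemma 1, (A.6) and the independence of the noise,
$$1\{\tilde\chi_b>0\}\,|\tilde c_b-c_b|+|\Pi_n^{-1}(\tilde\chi_b\tilde d_b-\chi_bd_b)|=O_4(\Lambda M^{-1/8}).\tag{A.10}$$
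On $\{\tilde\chi_b>0\}$ we also have $\tilde c_b+|\Pi_n^{-1}\tilde d_b|\le\Lambda$. On this event, make the following replacements in $r_b(\vartheta_*)$.

1. Replace $\sum_j(\tilde A_b)_{jj}g_j$ by $c_b\operatorname{tr}(\tilde A_bD)$, and replace $y$ by $y^\circ$. The cost is $O_2(\Lambda M^{-1/4})$, by (A.6) and the expansions $\phi_1=\Delta+O(\Delta^2)$ and $\phi_2=O(\Delta^2)$. The result is the conditionally centered version of $\frac12y^{\circ\top}\tilde A_by^\circ$.
2. In this centered form, replace $\tilde A_b$ by $A_b(\tilde c_b,\tilde\eta)$. The $y_j^\circ$ are conditionally 1-dependent, so $|y^\circ|^2$ has conditional variance at most $Ckc_b^2$. By Lemma 2(a), the cost is $O_2(\Lambda M^{-1/4})$.
3. Replace $A_b(\tilde c_b,\tilde\eta)$ by $A^\circ$. By Lemma 2(a), (A.7) and (A.10), the cost is $O_2(\Lambda M^{-1/8})$.
4. Delete the centered diagonal noise terms. The cost is $O_2(\Lambda M^{-1/4})$.

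We arrive at $r_b^\circ$. Together with (A.8) and (A.10), this gives
$$\Pi_n^{-1}\{\tilde\chi_b\tilde d_br_b(\vartheta_*)-\chi_bd_br_b^\circ\}=O_2(\Lambda M^{-1/8}).$$
By (A.8) and (A.9), these errors are martingale differences, so their variances add. Put $G^\circ=\sum_b\chi_bd_br_b^\circ$. Then (A.2) yields, for every $N$,
$$\Gamma^{-1}\{G(\vartheta_*)-G^\circ\}=O_2(\Lambda M^{-1/8}).\tag{A.11}$$
By (A.8) and Lemma 3(a), $\Gamma^{-1}G^\circ=O_p(1)$.

*Step 3: the derivative.* The $\beta$-derivatives of $\phi_1$ and $\phi_2$ are $O(\Delta^2)$. By Lemma 1(c), uniformly on $\mathcal B$,
$$\Pi_n^{-1}\partial_\vartheta g_j=\Delta_j\{\bar d_b+(Y_jY_{j+1}-z_b^2)\,\partial_\vartheta\beta_{s_n}\}+O\big(\Lambda M^{-1/8}\Delta_j(1+|Y_jY_{j+1}|)\big).$$
By (A.6) and Lemma 2(a), on $\{\tilde\chi_b>0\}$,
$$\sup_{\vartheta\in\mathcal B}\big|\Pi_n^{-1}\partial_\vartheta r_b(\vartheta)+\iota_b(\tilde c_b,\tilde\eta)\,\bar d_b\big|=O_2(\Lambda M^{-1/8}).$$
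Combine this with (A.10) and Lemma 2(a). The $b$th summands of $\hat{\mathcal I}$ and of $-\partial_\vartheta G$ then both have the form $\chi_b\iota_bd_bd_b^\top+\Pi_nH_b\Pi_n$, with $E\sup_{\mathcal B}\|H_b\|\le\Lambda M^{-1/8}$. By (A.2) and Lemma 3(a),
$$\|\hat{\mathcal I}-\mathcal I\|_\Gamma+\sup_{\vartheta\in\mathcal B}\|\partial_\vartheta G(\vartheta)+\mathcal I\|_\Gamma=o_p(1).\tag{A.12}$$

*Step 4: the iteration.* Work conditionally on $\Omega$. By Lemma 3 and (A.12), $\Gamma^{-1}\hat{\mathcal I}\Gamma^{-1}$ and its inverse are $O_p(1)$. The matrix $\Gamma^{-2}\hat{\mathcal I}$ is $O_p(1)$ and has the same determinant. By Cramer's rule, its inverse is also $O_p(1)$.

The derivative of the map (3.3) is
$$(\Gamma^{-2}\hat{\mathcal I})^{-1}\,\Gamma^{-2}(\hat{\mathcal I}+\partial_\vartheta G),$$
which is $o_p(1)$ uniformly on $\mathcal B$. By Step 2, the map moves $\vartheta_*$ by $O_p(M^{-1/4})$. With probability tending to one, it is therefore a contraction of $\mathcal B$ into itself. The iteration then converges to a zero $\hat\vartheta\in\mathcal B$ of $G$.

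Integrate $\partial_\vartheta G$ along the segment from $\vartheta_*$ to $\hat\vartheta$, and use (A.11) and (A.12). This gives
$$\Gamma(\hat\vartheta-\vartheta_*)=J^{-1}\Gamma^{-1}G^\circ+o_p(1).\tag{A.13}$$
The right side is $O_p(1)$, which proves the theorem. ∎

### A.5 Proofs of Theorem 3 and Proposition 1

Let $\mathcal C$ be generated by $\Xi$ and the latent prices at all block endpoints. By Assumption 1(b), the states, $\Omega$, $\chi_b$, $d_b$ and $J$ are $\mathcal C$-measurable.

Given $\mathcal G_b$, the law of the path and the noise in block $b$ depends only on $(\psi_n,z_b)$. This pair is a function of $\Xi$ and the earlier endpoints. Factor each of these successive laws into the law of the new endpoint $z'=Z_n(\tau')$ and the law of the block given $z'$. It follows that **the blocks are independent given $\mathcal C$**. It also follows that the law of block $b$ given $\mathcal C$ is its law given $(\mathcal G_b,z')$.

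**Lemma 6.** Let $m_b=E[r_b^\circ\mid\mathcal C]$. On $\{\chi_b>0\}$,
$$E[m_b^2\mid\mathcal G_b]\le Cc_b^{-2}+\Lambda M^{-1/6}.$$

*Proof.* Condition on $\mathcal G_b$, and note that $c_b\le\Lambda$. Conditioning on $z'$ is the same as conditioning on $\xi=(U_{\tau'}-U_\tau)/\sqrt h$. By (A.3), the moments of $\xi$ are bounded. The noise terms of $r_b^\circ$ do not contribute to $m_b$.

Put $\mathsf u_j=U_{t_{j+1}}-U_{t_j}$ and $\mathcal Q=\mathsf u^\top A^\circ\mathsf u-\operatorname{tr}(A^\circ D)$. We have $|\mathsf u_j-\mathsf b_j|\le C\Delta_j$ and $0\preceq A^\circ\preceq c_b^{-2}D^{-1}$. The Cauchy–Schwarz inequality for $A^\circ$ therefore gives
$$m_b=\tfrac12c_bE[\mathcal Q\mid\xi]+O_2(\Lambda\sqrt h).$$
Let $E_W$ denote expectation when $U$ is a Brownian motion. Then
$$E_W[\mathcal Q\mid\xi]=(\xi^2-1)\,\mathbf 1^\top DA^\circ D\mathbf 1/h ,$$
and the coefficient of $\xi^2-1$ lies in $[0,c_b^{-2}]$.

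The remainder $\mathcal Q'=\mathcal Q-E_W[\mathcal Q\mid\xi]$ has fourth moment at most $\Lambda$ under both laws. Since $\mu$ is bounded, $E_W(e^{\mathcal E}-1)^2\le Ch$. By Bayes' formula,
$$E\big|E[\mathcal Q'\mid\xi]\big|=E_W\big|E_W[\mathcal Q'(e^{\mathcal E}-1)\mid\xi]\big|\le\Lambda\sqrt h .$$
Interpolation between $L_1$ and $L_4$ gives $\|E[\mathcal Q'\mid\xi]\|_2\le\Lambda h^{1/6}$. The lemma follows from (A.1). ∎

*Proof of Theorem 3.* The $m_b$ are martingale differences. Lemma 6, (A.2) and Lemma 3(a) give
$$E\Big|\Gamma^{-1}\sum_b\chi_bd_bm_b\Big|^2\le C/L+\Lambda M^{-1/6}\to0 .$$
Thus $\Gamma^{-1}G^\circ=\sum_b\Upsilon_b+o_p(1)$, where $\Upsilon_b=\Gamma^{-1}\chi_bd_b(r_b^\circ-m_b)$. Given $\mathcal C$, the $\Upsilon_b$ are independent and centered. By (A.8) and (A.2),
$$\sum_bE|\Upsilon_b|^4\le\Lambda\sum_b\varpi_n^2/M\le\Lambda M^{-1/2}.$$

To find the conditional covariance, write
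$$\operatorname{Var}(r_b^\circ\mid\mathcal C)=E[(r_b^\circ)^2\mid\mathcal G_b]+\big\{E[(r_b^\circ)^2\mid\mathcal C]-E[(r_b^\circ)^2\mid\mathcal G_b]\big\}-m_b^2 .$$
Multiply by $\chi_b^2\Gamma^{-1}d_bd_b^\top\Gamma^{-1}$ and sum over $b$. The first term gives $J+o_p(1)$, by (A.8) and Lemma 3(a). The second gives a martingale with second moment at most $\Lambda M^{-1/2}$. The third is $o_p(1)$ by Lemma 6, as above.

On $\Omega$ we have $J^{-1}=O_p(1)$. Apply Lyapunov's theorem conditionally on $\mathcal C$, along almost surely convergent subsequences. On $\Omega$, the conditional law of $J^{-1/2}\sum_b\Upsilon_b$ then converges in probability to $N(0,I_7)$.

By (A.12), $N\sqrt M\,\hat V$ differs by $o_p(1)$ from the upper left block of $J^{-1}$. This block and its inverse are $O_p(1)$. By (A.13),
$$\hat V^{-1/2}(\hat\theta-\theta_*)=\mathsf O\,J^{-1/2}\sum_b\Upsilon_b+o_p(1),\tag{A.14}$$
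where $\mathsf O$ is a $\mathcal C$-measurable $6\times7$ matrix with orthonormal rows. The theorem follows. ∎

*Proof of Proposition 1.* For small $p_0$, the ergodic theorem gives $P(\Omega)\to1$. Since $\|\Gamma^{-2}\mathcal I\|=O_p(1)$, the entries of $J$ linking $\theta$ and $v_0$ are $O_p(N^{-1/2})$. The upper left block of $J$ is $N^{-1}\sum_nJ_n$, where $J_n$ is the corresponding block of $M^{-1/2}\sum_{b\in n}\iota_bd_bd_b^\top$. The $J_n$ are uniformly integrable, by the proof of Lemma 3(a).

Now $\lambda_j=4M\sin^2(j\pi/2k)$ and $k=hM-1$. Comparing the monotone sum (A.5) with its integral gives
$$\iota_b=\frac k2\,\frac{c_b+2\eta^2M}{\{c_b(c_b+4\eta^2M)\}^{3/2}}+O(c_b^{-2}).$$
Each day has $O(\sqrt M/L)$ blocks. By Lemma 1, uniformly in $n$,
$$E\Big\|J_n-\frac1{8\eta}\int_{n-1}^n\sigma_t^{-3}(\partial_\theta\sigma_t^2)(\partial_\theta\sigma_t^2)^\top dt\Big\|\to0 .$$
The integral is a continuous function of $(s_n,v_{n-1},\partial_\theta v_{n-1},Z_n(\cdot))$. The recursion
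$$\partial_\theta v_n=\gamma_{s_n}\partial_\theta v_{n-1}+\partial_\theta\omega_{s_n}+v_{n-1}\partial_\theta\gamma_{s_n}+Z_n^2\partial_\theta\beta_{s_n}$$
has a stationary solution, given by a series that converges in $L_1$. By Theorem 1, all the arguments approach their stationary versions in probability. Uniform integrability and the ergodic theorem give $N^{-1}\sum_nJ_n\to\mathcal J$ in probability. The limit is positive definite by Lemma 3(c). Theorem 3 completes the proof. ∎

### A.6 Proof of Theorem 4

We reveal $\mathcal C$ to the statistician. Gloter and Jacod (2001a) use a similar enlargement in the Gaussian case. The noisy prices at block endpoints then amount to independent randomization, which we suppress.

To compute scores, we use the Brownian bridge representation of Dacunha-Castelle and Florens-Zmirou (1986) and Roberts and Stramer (2001). Fix a block, condition on $\mathcal G_b$, and write $z=z_b$, $c=c_b$ and $v=v_{n-1}$. With $l_u=(u-\tau)/h$, define $W$ by
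$$U_u=(1-l_u)F(\tau,z)+l_uF(\tau',z')+W_u .$$
Use Lebesgue measure for $(z',Y)$ and the Brownian bridge law for $W$ as reference measures. Then $(z',W,Y)$ has density
$$p=\varphi_h(U_{\tau'}-U_\tau)\,\partial_zF(\tau',z')\,e^{\mathcal E}\prod_{j\le k}\varphi_{\eta^2}\big(Y_j-\Phi(t_j,U_{t_j})\big),$$
where $\varphi_r$ is the $N(0,r)$ density.

A dot now denotes the gradient with respect to $(\psi_{n,1}/v,\psi_{n,2}/v,\beta)$. The scale $v$ and the variables $z,z',W,Y$ are held fixed. Put
$$S=\dot p/p,\qquad \bar S=E[S\mid z'],\qquad g=E[S\mid z',Y]-\bar S,\qquad \kappa=\dot c/(2c).$$
Note that $|\kappa|\le C$. The symbol $Q$ denotes a bound $\Lambda(1+z^2/v)^C$ that may change from line to line. By Lemma 1(a), $E[Q\mid\mathcal F_{n-1}]\le\Lambda$.

**Lemma 7.** With $\xi$ as in Lemma 6, we have $E\bar S=0$ and
$$\bar S=\kappa(\xi^2-1)+O_2(Q\sqrt vM^{-1/4}).$$
Moreover, there is a variable $\varrho\ge0$ such that
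$$E[gg^\top\mid z']\preceq(\iota_b+c^{-2})\,\dot c\dot c^\top+\varrho I_3,\qquad E\varrho\le Qv\min(1,vM^{-1/8}).$$

*Proof. Step 1: expansion of the score.* Put
$$f(u,w)=\dot F(u,\Phi(u,w))=-\frac{\dot\beta}{2\beta}w+\Big(\frac{\dot\beta}\beta-\frac{\dot a(u)}{a(u)}\Big)\frac{\tanh(\sqrt\beta w)}{2\sqrt\beta}.$$
Since $\partial_zF=c_n^{-1/2}$, we have $\partial_wf=-\dot c_n/(2c_n)$. This equals $-\kappa$ at $(\tau,U_\tau)$.

The functions $f$, $\Psi$ and $\Phi/\sqrt v$, and their derivatives of any fixed order, are bounded by $Ce^{C|w|}$. Also $e^{|U_\tau|}\le Q$. By (A.3), $\sup_u|U_u-U_\tau|/\sqrt h$ has uniformly Gaussian tails. Thus a Taylor remainder of order $j$ in $U_u-U_\tau$ is $O_q(Qh^{j/2})$ for every fixed $q$.

It follows that the first three factors of $p$ contribute $\kappa\xi^2$, $-\kappa$ and $0$ to $S$, each with error $O_4(Q\sqrt h)$. For the third factor we use (A.4).

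For the last factor, differentiate the identity $F(u,Z_n(u))=U_u$. The total derivative of $Z_n(u)$ is
$$\partial_w\Phi(u,U_u)\big\{(1-l_u)f(\tau,U_\tau)+l_uf(\tau',U_{\tau'})-f(u,U_u)\big\}=\kappa\sqrt c\,W_u+O_4(Q\sqrt v\,h).$$
The noise is independent of the path, and $\sqrt k\,h\le\Lambda M^{-1/4}$. Hence
$$S=\kappa(\xi^2-1)+\kappa\eta^{-2}\sqrt c\sum_j\epsilon_jW_{t_j}+O_4(Q\sqrt vM^{-1/4}),\qquad \|S\|_4\le Q\sqrt v .\tag{A.15}$$
This proves the expansion of $\bar S$. The density is continuously differentiable in the parameter, and its information is locally bounded. We may therefore differentiate $\int p=1$, which gives $E\bar S=0$.

*Step 2: a Gaussian comparison model.* Define
$$\epsilon_j^0=Y_j-(1-l_{t_j})z-l_{t_j}z'-\sqrt c\,W_{t_j}.$$
Let $P^0$, with density $p^0$, be the law under which $z'\sim N(z,ch)$, $W$ is a Brownian bridge, and the $\epsilon_j^0$ are $N(0,\eta^2)$, all independent. Under $P^0$, the score of $(W,Y)$ given $z'$ is
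$$S^0=\kappa\eta^{-2}\sqrt c\sum_j\epsilon_j^0W_{t_j},$$
and its $L_4(P^0)$ norm is at most $Q\sqrt v$.

Under the true law $P$, Taylor expansion of $\Phi$ gives
$$\delta_j:=\epsilon_j^0-\epsilon_j=O_4(Q\sqrt v\,h),\qquad \xi_0:=\frac{z'-z}{\sqrt{ch}}=\xi+O_4(Q\sqrt h).$$
The $\delta_j$ are independent of the noise. Furthermore,
$$\log\frac p{p^0}=\frac{\xi_0^2-\xi^2}2-\frac12\log\frac{c_n(\tau',z')}c+\mathcal E+\frac1{2\eta^2}\sum_j(2\epsilon_j\delta_j+\delta_j^2)=O_1(QvM^{-1/4}).$$
The total variation distance equals $E(1-p^0/p)_+$, which is at most $E|\log(p/p^0)|$. Together with (A.15), this gives
$$d_{TV}(P,P^0)+\|S-\bar S-S^0\|_1\le QvM^{-1/4}.\tag{A.16}$$

Next we bound the information under $P^0$. The vector $(Y_1-z,\,y^\top,\,z'-Y_k)^\top$ is centered Gaussian with covariance $c\bar D+\eta^2\bar T$, where $\bar D\succ0$ and $\bar T\succeq0$. Its information for $c$ is half the sum of the squared eigenvalues of $\bar D$ relative to this covariance. These eigenvalues lie in $[0,1/c]$. Deleting two coordinates leaves $y$. By eigenvalue interlacing, the information is therefore at most $\iota_b+c^{-2}$.

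The information in $Y$ given $z'$ is no larger, and it does not depend on $z'$. So $g^0=E^0[S^0\mid z',Y]$ satisfies
$$E^0[g^0g^{0\top}\mid z']\preceq I^0:=(\iota_b+c^{-2})\,\dot c\dot c^\top,\qquad \|I^0\|\le Q\sqrt v .\tag{A.17}$$

*Step 3: transfer to the true law.* Let $\mathsf e=\mathsf e(z')\in\mathbb R^3$ be measurable with $|\mathsf e|\le1$. Put
$$\mathsf s=\mathsf e^\top(S-\bar S),\qquad \mathsf s^0=\mathsf e^\top S^0,\qquad \mathsf g=\mathsf e^\top g=E[\mathsf s\mid z',Y].$$
Let $\langle\cdot\rangle$ denote clipping to $[-M^{1/16},M^{1/16}]$. Then
$$\begin{aligned}
E\mathsf g^2&=E[2\mathsf s\langle\mathsf g\rangle-\langle\mathsf g\rangle^2]+E(\mathsf g-\langle\mathsf g\rangle)^2\\
&\le E[2\langle\mathsf s^0\rangle\langle\mathsf g\rangle-\langle\mathsf g\rangle^2]+Qv^2M^{-1/8}\\
&\le E^0[2\mathsf s^0\langle\mathsf g\rangle-\langle\mathsf g\rangle^2]+Qv^2M^{-1/8}\\
&\le E^0(\mathsf e^\top g^0)^2+Qv^2M^{-1/8}\\
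&\le E[\mathsf e^\top I^0\mathsf e]+Qv^2M^{-1/8}.
\end{aligned}$$
The first inequality uses the fourth moment bound in (A.15) to clip $\mathsf s$ and $\mathsf g$, and then uses (A.16). The second changes the measure for an integrand bounded by $3M^{1/8}$, and then removes the clipping of $\mathsf s^0$. The third follows by conditioning on $(z',Y)$ and completing the square. The fourth uses (A.17) and (A.16).

Let $\varrho$ be the positive part of the largest eigenvalue of $E[gg^\top\mid z']-I^0$. Take $\mathsf e$ to be a corresponding unit eigenvector when $\varrho>0$, and zero otherwise. This gives $E\varrho\le Qv^2M^{-1/8}$. Also $E\varrho\le E|g|^2\le Qv$. ∎

*Proof of Theorem 4.* Write $\vartheta_t=\vartheta_0+\Gamma^{-1}t$ and $J_0=\Gamma^{-1}\mathcal I(\vartheta_0)\Gamma^{-1}$. The matrix $J_0$ is a function of the enlarged data and does not involve $t$.

*Step 1: the observed score.* Given $\Xi$, the joint density of all triples $(z',W,Y)$ is the product of the block densities. Its score in $t$ is $\sum_b\Gamma^{-1}\Pi_n\mathsf K_nS_b$, where
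$$\mathsf K_n=\Pi_n^{-1}\big(v_{n-1}^{-1}\partial_\vartheta\psi_{n,1},\ v_{n-1}^{-1}\partial_\vartheta\psi_{n,2},\ \partial_\vartheta\psi_{n,3}\big).$$
We have $\mathsf K_n\dot c=\bar d_b$. By Lemma 1(c), $\|\mathsf K_n\|^2\le Ce_{n-1}/v_{n-1}$.

By the product form, the conditional mean of this score given the enlarged data is $\mathcal S=\mathcal S_1+\mathcal S_2$, where
$$\mathcal S_1=\sum_b\Gamma^{-1}\Pi_n\mathsf K_n\bar S_b,\qquad \mathcal S_2=\sum_b\Gamma^{-1}\Pi_n\mathsf K_ng_b .$$
The sum $\mathcal S_1$ is a martingale. Lemmas 3(a) and 7 give $E_t|\mathcal S_1|^2\le C/L+\Lambda M^{-1/2}$.

Given $\mathcal C$, the terms of $\mathcal S_2$ are independent and centered. Since $\min(1,r)\le r^\nu$, Lemma 7 gives
$$E_t[\|\mathsf K_n\|^2\varrho_b]\le\Lambda M^{-\nu/8}E_te_{n-1}^{1+\nu}.$$
Now use Lemmas 1(b), 3(a) and 3(b). Uniformly over $t\in[-\ell,\ell]^7$,
$$E_t|\mathcal S_1|^2\to0,\qquad E_t[\mathcal S_2\mathcal S_2^\top\mid\mathcal C]\preceq J_0+\varrho_tI_7,\qquad \varrho_t\ge0,\quad E_t\varrho_t\to0 .\tag{A.18}$$

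*Step 2: the Bayes risk.* We adapt the proof of the van Trees inequality (Gill and Levit, 1995) to a data-dependent direction. Give $t$ the prior density
$$q(t)=\prod_{j=1}^7\ell^{-1}\cos^2(\pi t_j/2\ell),\qquad t\in[-\ell,\ell]^7 .$$
Let $\bar P$ and $\bar E$ refer to the joint law of $t$ and the data. Then $\bar E|\partial_t\log q|^2=7\pi^2/\ell^2$.

Normalize $|w|=1$ and put $\bar w=(w^\top,0)^\top$. Let $\check t$ be $N^{1/2}M^{1/4}w^\top(\check\theta-\theta_0)$ clipped to $[-3\ell,3\ell]$. Clipping can only decrease its distance to $\bar w^\top t$. For $\delta>0$ define
$$\Omega'=\Omega\cap\{\delta I\preceq J_0\preceq\delta^{-1}I\},\qquad \varsigma^2=\bar w^\top J_0^{-1}\bar w=N\sqrt M\,w^\top V_0w,\qquad \mathsf a=J_0^{-1}\bar w/\varsigma .$$
On $\Omega'$ we have $\mathsf a^\top J_0\mathsf a=1$, $\mathsf a^\top\bar w=\varsigma$ and $|\mathsf a|^2\le1/\delta$.

None of $\check t$, $\Omega'$, $\varsigma$ and $\mathsf a$ involves $t$. Integrate by parts in $t$ against $q$ times the joint density, and then condition on $t$ and the enlarged data. The result is
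$$\bar P(\Omega')=\bar E\Big[1_{\Omega'}\frac{\check t-\bar w^\top t}{\varsigma}\ \mathsf a^\top(\mathcal S+\partial_t\log q)\Big].$$
Put $\mathcal R=\bar E[1_{\Omega'}(\check t-\bar w^\top t)^2/\varsigma^2]$. The vector $1_{\Omega'}\mathsf a$ is $\mathcal C$-measurable. The Cauchy–Schwarz inequality and (A.18) therefore give
$$\bar P(\Omega')\le\mathcal R^{1/2}\Big\{\bar P(\Omega')^{1/2}+\frac C{\ell\sqrt\delta}+o(1)\Big\}.$$

On $\Omega'$, the loss in $\mathcal R$ is at most $36\ell^2/\delta$, which is below $\ell^3$ for large $\ell$. The supremum in the theorem is thus at least $\mathcal R/\bar P(\Omega)$. We have $\bar P(\Omega)\ge p_0$. By Lemma 3, $\limsup_M\bar P(\Omega\setminus\Omega')\to0$ as $\delta\downarrow0$, uniformly in $\ell$. Letting $M\to\infty$, then $\ell\to\infty$, and then $\delta\downarrow0$ proves the lower bound.

*Step 3: attainment.* Take any sequence $\vartheta_*\in\mathcal N_\ell$. The argument for (A.14), applied to $w^\top\hat\theta$, and Lemma 3(b) show that the ratio in the theorem converges in law to $\chi^2(1)$, conditionally on $\Omega$. The truncated loss is bounded and continuous, so its expectation converges. Since the sequence was arbitrary, the supremum converges too. ∎

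### A.7 Proof of Theorem 5

As in (A.14),
$$(R\hat VR^\top)^{-1/2}R(\hat\theta-\theta_*)=\mathsf O'J^{-1/2}\sum_b\Upsilon_b+o_p(1),$$
where $\mathsf O'$ is a $\mathcal C$-measurable $3\times7$ matrix with orthonormal rows. This proves (a). Part (b) follows from Theorem 2 and the bound $N\sqrt M\,\hat V=O_p(1)$.

For (c), put $t_*=\Gamma(\vartheta_*-\vartheta_0)$, so that $t_*\to0$. Let $\phi$ be any function of the data with values in $[0,1]$. Then $\partial_tE_t\phi=E_t[\phi\,\mathcal S]$. By (A.18) and Lemma 3, $E_t|\mathcal S|\le C$ for $|t|\le1$. Hence $|E_{t_*}\phi-E_0\phi|\le C|t_*|\to0$, uniformly in $\phi$. ∎

## References

Bibby, B. M. and Sørensen, M. (1995). Martingale estimation functions for discretely observed diffusion processes. *Bernoulli* 1, 17–39.

Bibinger, M., Hautsch, N., Malec, P. and Reiß, M. (2014). Estimating the quadratic covariation matrix from noisy observations: local method of moments and efficiency. *Annals of Statistics* 42, 1312–1346.

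Chun, D. and Kim, D. (2021). State heterogeneity analysis of financial volatility using high-frequency financial data. arXiv:2102.13404.

Dacunha-Castelle, D. and Florens-Zmirou, D. (1986). Estimation of the coefficients of a diffusion from discrete observations. *Stochastics* 19, 263–284.

Diaconis, P. and Freedman, D. (1999). Iterated random functions. *SIAM Review* 41, 45–76.

Forman, J. L. and Sørensen, M. (2008). The Pearson diffusions: a class of statistically tractable diffusion processes. *Scandinavian Journal of Statistics* 35, 438–465.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Glosten, L. R., Jagannathan, R. and Runkle, D. E. (1993). On the relation between the expected value and the volatility of the nominal excess return on stocks. *Journal of Finance* 48, 1779–1801.

Gloter, A. and Jacod, J. (2001a). Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM: Probability and Statistics* 5, 225–242.

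Gloter, A. and Jacod, J. (2001b). Diffusions with measurement errors. II. Optimal estimators. *ESAIM: Probability and Statistics* 5, 243–260.

Hamilton, J. D. and Susmel, R. (1994). Autoregressive conditional heteroskedasticity and changes in regime. *Journal of Econometrics* 64, 307–333.

Kim, D. and Wang, Y. (2016). Unified discrete-time and continuous-time models and statistical inferences for merged low-frequency and high-frequency financial data. *Journal of Econometrics* 194, 220–230.

Nakakita, S. H. and Uchida, M. (2018). Inference for ergodic diffusions plus noise. arXiv:1805.11414.

Ogihara, T. (2018). Parametric inference for nonsynchronously observed diffusion processes in the presence of market microstructure noise. *Bernoulli* 24, 3318–3383.

Reiß, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. *Annals of Statistics* 39, 772–802.

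Roberts, G. O. and Stramer, O. (2001). On inference for partially observed nonlinear diffusion models using the Metropolis–Hastings algorithm. *Biometrika* 88, 603–621.

Sen, P. K. (1968). Estimates of the regression coefficient based on Kendall's tau. *Journal of the American Statistical Association* 63, 1379–1389.

Song, X. (2026). Network realized GARCH–Itô models: volatility spillovers with high-frequency identification. arXiv:2609.29515.

Song, X., Kim, D., Yuan, H., Cui, X., Lu, Z., Zhou, Y. and Wang, Y. (2021). Volatility analysis with realized GARCH-Itô models. *Journal of Econometrics* 222, 393–410.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
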